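# Detecting a Shared Feature from Multi-Task Bandit Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Group-lasso oracle inequalities for jointly sparse tasks remain valid when the samples are collected by a bandit policy. We ask whether such samples also reveal which features are relevant, with the same benefit from pooling as under a fixed design. We consider $T$ tasks sharing $s$ out of $d$ features, and a known policy whose Gram matrices are always within relative distance $\rho$ of a fixed multiple of the identity. Let $\Lambda=\rho^2s(T+\log(ed/s))$. For $s\gtrsim\log T$, we show that the normalized squared signal needed to detect one given feature is of order $\sqrt T+\sqrt{T\Lambda}+\Lambda$, up to a factor $\sqrt{\log(e+\Lambda)}$ in the middle term. The fixed-design rate $\sqrt T$ is therefore guaranteed if and only if $\Lambda=O(1)$. For any constant $\rho$, however small, testing one feature is as hard as estimating all the weights of all the tasks. The lower bound uses optional stopping to keep two distant weight matrices plausible at the same time. We also obtain the minimax rate for estimating the average weight of a feature and a lower bound on the transfer regret.

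## 1 INTRODUCTION

In a linear bandit each arm is described by a feature vector, and its expected reward is linear in that vector [Abbasi-Yadkori et al., 2011]. When features are numerous, a learner can exploit sparsity [Kim and Paik, 2019], a structure common to several tasks [Cella et al., 2023], or both. Cella and Pontil [2021] study *jointly sparse* tasks, which depend on the same few features. Their starting point is that group-lasso oracle inequalities extend to bandit data, provided the realized Gram matrix satisfies a compatibility condition. As far as these inequalities go, it does not matter how that matrix was produced.

**Research Objectives and Challenges.** Joint sparsity has a second benefit. With a fixed design, a feature that is too weak to be seen in any one task becomes visible when enough tasks are pooled. We ask how good the Gram matrices must be for this to hold with bandit data.

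The difficulty lies in the lower bound. Showing that a particular estimator is biased is not enough, because an analyst who knows the policy might correct the bias. Moreover, we want every Gram matrix to be almost orthonormal with probability one, which leaves the policy very little freedom.

**Previous Work.** For non-adaptive data, selection under joint sparsity was studied by Lounici et al. [2011], Kolar et al. [2011] and Butucea et al. [2023]. The rate $\sqrt T$ for testing one group of $T$ coefficients is classical [see Baraud, 2002].

For adaptive data in fixed dimension, Lai and Wei [1982] proved that least squares is asymptotically normal when the Gram matrix is *stable*, that is, asymptotically deterministic. Positive results in growing dimension include Deshpande et al. [2023] and Shen et al. [2026].

The closest lower bound is due to Khamaru et al. [2021]; see also Lattimore [2023]. For one dense task, they construct a known policy under which the squared error on a single coordinate is inflated by a factor of order $d\log N$. Their statement does not require a stable Gram matrix. Lin et al. [2023] reduce the inflation when only a few coordinates are chosen adaptively. In panel data, feedback can prevent the identification of average coefficients [Chamberlain, 2022, Lee, 2025]. Chen et al. [2026] study a different form of adaptivity in variable selection, where signal and noise may depend on the design. To our knowledge, the degree of stability that is necessary has not been determined, even for one task.

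**Contributions and Organization.** Section 3 gives a polynomial-time test, based on the group lasso, that does not need to know the policy. Section 4 contains our main result, a nearly matching lower bound against tests that do know it. Section 5 derives consequences for multi-task estimation and meta-learning. The proofs for Sections 3 and 4 are in the appendices.

## 2 PRELIMINARIES

### 2.1 JOINTLY SPARSE BANDIT TASKS

There are $T$ tasks with weights $\mathbf w_1,\dots,\mathbf w_T\in\mathbb R^d$. These are the columns of a matrix $\mathbf W$, whose rows are denoted by $\mathbf w^j\in\mathbb R^T$. In each round $n\in[N]$ the tasks are visited in order. A policy $\pi$ uses everything observed so far, in all tasks, to choose an arm $\mathbf x_{t,n}$ in the unit ball. It then receives
$$y_{t,n}=\mathbf x_{t,n}^\top\mathbf w_t+\eta_{t,n},$$
where the $\eta_{t,n}$ are independent standard Gaussian variables. We write $\mathbf X_t,\mathbf y_t,\boldsymbol\eta_t$ for the design, rewards and noise of task $t$, and set $\mathbf V_t=\mathbf X_t^\top\mathbf X_t$. Unmarked norms are Euclidean or Frobenius norms. The letters $c,C$ denote positive absolute constants that may change from line to line.

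**Assumption A** (Joint Sparsity). *The matrix $\mathbf W$ has at most $s\le d$ nonzero rows.*

**Assumption B** (Stability). *There are known $\gamma>0$ and $\rho\in[0,1/2]$ such that, with probability one,*
$$\|\mathbf V_t/\gamma-\mathbf I\|_{\rm op}\le\rho\qquad\forall t\in[T].$$

Assumption B is much stronger than compatibility. We set
$$D=s\big(T+\log(ed/s)\big),\qquad\Lambda=\rho^2D .$$

### 2.2 DETECTING A SHARED FEATURE

We wish to decide whether the first feature is relevant. Let $\boldsymbol\theta=\mathbf w^1$ and fix the error level $\alpha=10^{-3}$.

**Definition 1** (Detection Radius). *For a policy $\pi$, let $r(\pi)$ be the infimum of the $r>0$ for which some test $\psi$ satisfies*
$$\sup_{\boldsymbol\theta=\mathbf 0}\mathbb P_{\mathbf W}(\psi=1)+\sup_{\|\boldsymbol\theta\|\ge r}\mathbb P_{\mathbf W}(\psi=0)\le\alpha ,$$
*where both suprema range over matrices satisfying Assumption A. Let $r_*$ be the supremum of $r(\pi)$ over policies satisfying Assumption B.*

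The test may depend on $\pi$, while $\pi$ has no access to $\mathbf W$. If the arms are fixed in advance, least squares gives independent unbiased Gaussian estimates of the $\theta_t$, with known variances of order $1/\gamma$. In that case $\gamma r(\pi)^2\asymp\sqrt T$, whatever $\rho$, $s$ and $d$ are.

In constructions and proofs we use *normalized units*, in which weights are multiplied by $\sqrt\gamma$ and arms are divided by $\sqrt\gamma$. Rewards are unchanged, and $\|\mathbf V_t-\mathbf I\|_{\rm op}\le\rho$.

## 3 A GROUP-LASSO TEST WITH BANDIT DATA

In normalized units, let $\widehat{\mathbf W}$ minimize
$$\frac12\sum_{t}\|\mathbf y_t-\mathbf X_t\mathbf w_t\|^2+\lambda\sum_j\|\mathbf w^j\|,\qquad\lambda=6\sqrt{D/s}.$$
The next lemma is a routine variant of the inequalities of Lounici et al. [2011] and Cella and Pontil [2021], with the $\log(d/s)$ tuning of Bellec et al. [2018].

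**Lemma 1** (Estimation Error). *Under Assumptions A and B, in normalized units, $\|\widehat{\mathbf W}-\mathbf W\|\le72\sqrt D$ with probability at least $1-\alpha/6$.*

We debias the first row as in Zhang and Zhang [2014]:
$$Z_t=\mathbf e_1^\top\big[\widehat{\mathbf w}_t+\mathbf X_t^\top(\mathbf y_t-\mathbf X_t\widehat{\mathbf w}_t)\big].\tag{1}$$
The test declares the feature relevant when $\|\mathbf Z\|$ is large.

**Theorem 1** (Upper Bound). *A single test, which thresholds $\|\mathbf Z\|$, applies to all policies satisfying Assumption B and gives*
$$\gamma r_*^2\le C\big(\sqrt T+\sqrt{T\Lambda}+\Lambda\big).$$

**Result Discussion.** The proof treats the remaining bias of $\mathbf Z$ as an arbitrary vector of norm $O(\sqrt\Lambda)$. Under a fixed design this would be wasteful, since the bias could be removed exactly. The next section shows that with bandit data it cannot be removed.

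## 4 A POLICY THAT HIDES A SHARED FEATURE

**Assumption C** (Range of the Lower Bound). *We have $s\ge C_0\log(2T)$ for a large enough absolute constant $C_0$. Moreover, $\gamma\ge\log d$ is an integer and $N\ge2\gamma d+\min(T,\Lambda)$.*

Assumption B already forces $N\ge\gamma d/2$. The summand $\min(T,\Lambda)$ is used only for the middle term below.

**Theorem 2** (Lower Bound). *Under Assumption C, there is a deterministic policy $\pi$ satisfying Assumption B such that*
$$\gamma\, r(\pi)^2\ge c\left(\sqrt T+\sqrt{\frac{T\Lambda}{\log(e+\Lambda)}}+\Lambda\right).$$

The bounds of Theorems 1 and 2 agree up to constants when $\Lambda\lesssim1$ or $\Lambda\gtrsim T$. In between they differ by at most a factor of order $\sqrt{\log(e+\Lambda)}$.

The construction has three ingredients. First, under each hypothesis the nuisance weights come from a codebook that is slightly too large to be decoded. Second, the policy samples a little longer and stops as soon as some codeword explains the data well. It does this once for each codebook, and with constant probability it obtains two distant explanations. Third, it measures feature 1 only in combination with their difference.

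Stopping when the likelihood ratio of a codeword crosses a threshold is the stop-feedback device of Polyanskiy et al. [2011]. They use it to decode reliably, whereas we use it to preserve an ambiguity.

The case of bounded $\Lambda$ is classical, so from now on we assume $\Lambda\ge\Lambda_0$ for a large absolute constant $\Lambda_0$.

**Blocks.** Let $m=\lfloor(s-1)/3\rfloor$ and $p_0=\lfloor(d-1)/(3m)\rfloor$. We select $3k$ disjoint blocks of entries in rows $2,\dots,d$ of $\mathbf W$, and set the other entries of these rows to zero. Each block takes values in a set $\mathcal A$ of $p$ points of norm $\mu$, where $\mu^2=\frac14\log p$.

* *Layout I, if $T\ge\log p_0$.* Each entry of $3m$ fixed rows is a block. Here $k=mT$, $p=2$ and $\mathcal A=\{\pm\mu\}$.
* *Layout II, if $T<\log p_0$.* Each block consists of $p=p_0$ whole rows. Here $k=m$ and $\mathcal A=\{\mu\,\mathbf e_j\mathbf 1_T^\top/\sqrt T: j\in[p]\}$.

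In both layouts Assumption A holds for every $\boldsymbol\theta$. The quantity $H=k\mu^2$ satisfies $cD\le H\le D$.

We divide the rows used into three equal parts of $k$ blocks each: the *payload*, *clock 0* and *clock 1*. Observing a block $a$ *with precision $v$* means pulling $\sqrt v\,\mathbf e_j$ in task $t$ for each of its entries $(j,t)$. This returns $\sqrt v\,a$ plus standard Gaussian noise. Precisions add over repeated observations.

**Lemma 2** (One Block). *Let $a$ be uniform on $\mathcal A$, and let $Y$ be an observation of it with precision $v\le2$. Writing $f$ for densities, put $\ell_v=\log(f(Y\mid a)/f(Y))$ and $I(v)=\mathbb E\ell_v$. Then:*

1. *two conditionally independent draws from the posterior of $a$ differ with overall probability at least $1/7$;*
2. *$I(1+\delta)-I(1)\ge\delta\mu^2/14$ for $0\le\delta\le1$;*
3. *$\operatorname{Var}\ell_v\le8\mu^2$.*

**Codebooks.** Set
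$$\delta=\frac{350}{\sqrt H},\qquad M=\Big\lceil e^{2kI(1)+12\sqrt H}\Big\rceil,\qquad\beta=\frac\rho4\sqrt{\frac H{7T}}.$$
Since $\Lambda\ge\Lambda_0$, we have $\delta\le\rho/2$. For $b\in\{0,1\}$, the codebook $\mathcal C_b$ is a list of $M$ elements of $\mathcal A^{2k}$. Each of them specifies the payload and clock $b$.

For $\mathbf c\in\mathcal A^{2k}$, consider the likelihood under $\mathbf c$ of the rewards obtained so far from the payload and clock $b$. Let $L^b(\mathbf c)$ be this likelihood divided by its average over $\mathcal A^{2k}$. Sampling one clock leaves the likelihood ratios of the other codebook unchanged.

**Algorithm 1** (Two-Clock Policy, normalized units)

1. In every task, pull each of $\mathbf e_2/\sqrt\gamma,\dots,\mathbf e_d/\sqrt\gamma$ exactly $\gamma$ times.
2. For $b=0,1$, cycle at most $\gamma$ times through the blocks of clock $b$, observing one block per step with precision $\delta/\gamma$. Stop as soon as some $\mathbf c\in\mathcal C_b$ has $L^b(\mathbf c)\ge M$, possibly before the first step. In that case search $b$ *succeeds*. Let $\widehat{\mathbf a}^b\in\mathbb R^{d\times T}$ be the payload of the first such codeword, padded with zeros.
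3. Let $G$ be the event that both searches succeed and $\|\widehat{\mathbf a}^0_t-\widehat{\mathbf a}^1_t\|^2\ge H/(7T)$ for every $t$. In the $i$-th of the last $N'=N-2\gamma(d-1)$ rounds, pull $(\mathbf e_1+\mathbf z_{t,i})/\sqrt{N'}$ in task $t$. Here $\mathbf z_{t,i}=\mathbf 0$ outside $G$, and on $G$
$$\mathbf z_{t,i}=g_{t,i}\,\frac{\widehat{\mathbf a}^0_t-\widehat{\mathbf a}^1_t}{\|\widehat{\mathbf a}^0_t-\widehat{\mathbf a}^1_t\|^2}.$$
The numbers $g_{t,i}\in[-\beta,\beta]$ may depend on the past and are chosen in Appendix B.

The zero arm is pulled whenever nothing else is prescribed. In Layout I, blocks are ordered with the task index varying fastest, as the protocol requires. Phases 1 and 2 each fit in $\gamma(d-1)$ rounds. Since $N'\ge2\gamma$, all arms lie in the unit ball in the original units. Finally, $\|\mathbf z_{t,i}\|\le\rho/4$, so on every run
$$\|\mathbf V_t-\mathbf I\|_{\rm op}\le\delta+\rho/4+\rho^2/16\le\rho .$$

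We analyze the policy under a reference law $\mathbb Q$, in which all $3k$ blocks are independent and uniform on $\mathcal A$, independently of the codebooks.

**Lemma 3** (One Search). *Draw all codewords independently and uniformly, and let $Y$ denote the Phase 1 rewards of the payload. Under $\mathbb Q$, search $b$ succeeds with probability at least $1/15$. Moreover, for every payload value $\mathbf a$,*
$$\mathbb Q(\text{search $b$ succeeds and }\widehat{\mathbf a}^b=\mathbf a\mid Y)\le\mathbb Q(\text{payload}=\mathbf a\mid Y).$$

We now define the two hypotheses. Under $\mathbb P_b$, the payload and clock $b$ are given by a uniformly chosen entry of $\mathcal C_b$. Independently, the other clock is uniform on $\mathcal A^k$, and $\boldsymbol\theta$ is drawn from a law $\nu_b$. We compare the resulting laws of the observations. On $G$, define the corrected Phase 3 rewards
$$\tilde y_{t,i}=y_{t,i}-\mathbf z_{t,i}^\top\widehat{\mathbf a}^1_t/\sqrt{N'} .$$

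**Proposition 1** (Two Explanations). *There are fixed codebooks with the following property. Let each $g_{t,i}$ be a function of the earlier corrected rewards. Let $K_0$ and $K_1$ be the laws of the arrays generated by*
$$K_0:\ \tilde y_{t,i}=\frac{\theta_t+g_{t,i}}{\sqrt{N'}}+\eta_{t,i},\quad\boldsymbol\theta\sim\nu_0;\qquad K_1:\ \tilde y_{t,i}=\frac{\theta_t}{\sqrt{N'}}+\eta_{t,i},\quad\boldsymbol\theta\sim\nu_1 .$$
*Then*
$$1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\ge\frac{1-\mathrm{TV}(K_0,K_1)}{450}.$$

**Result Discussion.** Proposition 1 lets the policy imitate an arbitrary predictable drift of size $\beta\asymp\sqrt{\Lambda/T}$ in all tasks at once. A constant drift imitates a common weight and yields the term $\Lambda$ of Theorem 2. A drift that follows the running estimate imitates weights with random signs and yields the middle term.

The construction works down to $\rho\asymp D^{-1/2}$ because the log-likelihood of a codeword fluctuates by about $\sqrt D$, while extra precision $\delta$ raises it by about $\delta D$.

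## 5 MULTI-TASK AND META-LEARNING

### 5.1 THE BENEFIT OF POOLING TASKS

Suppose that Assumption C holds and $T\ge\log(ed/s)$. Theorems 1 and 2 then give the following mean squared signal per task.

| Stability | Order of $\gamma r_*^2/T$ |
|---|---|
| $\rho\lesssim1/\sqrt{sT}$ | $1/\sqrt T$, as with a fixed design |
| $1/\sqrt{sT}\lesssim\rho\lesssim1/\sqrt s$ | $\rho\sqrt s$, up to a factor $\sqrt{\log(e+\Lambda)}$ |
| $\rho\gtrsim1/\sqrt s$ | $\rho^2s$ |

For the average weight $\bar\theta=T^{-1}\sum_t\theta_t$ there is no logarithmic gap.

**Corollary 1** (Average Weight). *Let $\varepsilon=\sqrt{(1+\Lambda)/(\gamma T)}$. Under Assumptions A and B, one estimator has error at most $C\varepsilon$ for $\bar\theta$ with probability at least $1-\alpha$. Conversely, under Assumption C there is a policy satisfying Assumption B for which every estimator has error at least $c\varepsilon$, with probability greater than $\alpha$, at some $\mathbf W$ satisfying Assumption A. This holds even if all the $\theta_t$ are known to be equal.*

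*Proof.* Work in normalized units. Average Equation (2) of Appendix A over the tasks. The noise term has variance at most $3/(2T)$, and by Lemma 1 the remainder is at most $72\sqrt{\Lambda/T}$. Chebyshev's inequality gives the upper bound.

If $\Lambda\ge\Lambda_0$, apply Proposition 1 with $\boldsymbol\theta=\mathbf 0$ against $\boldsymbol\theta=\beta\mathbf 1$ and $g_{t,i}=\beta$. Then $K_0=K_1$, so under one of the hypotheses the error is at least $\beta/2$ with probability at least $1/900$. If $\Lambda<\Lambda_0$, compare $\mathbf 0$ with $\mathbf 1/\sqrt T$ under a fixed orthonormal design, where the total variation is at most $1/2$. □

**Result Discussion.** For $T=1$, the minimax error for one coefficient is of order $(1+\rho\sqrt{s\log(ed/s)})/\sqrt\gamma$. Stability in the sense of Lai and Wei, namely $\rho\to0$, is thus insufficient in high dimension for any estimator. The parametric rate is guaranteed exactly when $\rho\lesssim(s\log(ed/s))^{-1/2}$. With more tasks the requirement becomes stricter.

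In Layout I the other relevant features are known in advance. The loss therefore does not come from having to search for them.

### 5.2 BOUNDING THE TRANSFER REGRET FROM BELOW

Consider a case very favourable to transfer. All tasks have the same first weight $\theta\in\{\pm1/(2\sqrt N)\}$. A learner receives the data of the $T$ tasks and then plays $N$ rounds of a new task, with weight $\theta\mathbf e_1$ and arms $\pm\mathbf e_1$. Its pseudo-regret on this task is the transfer regret.

**Corollary 2** (Transfer Regret). *If the $T$ designs are fixed in advance and satisfy Assumption B, some learner has expected transfer regret at most $\sqrt N e^{-\gamma T/(16N)}$. If Assumption C holds and $\rho^2s\min(d,T)\ge C$, there is a policy satisfying Assumption B after which every learner has worst-case expected transfer regret at least $\sqrt N/1800$.*

*Proof.* With fixed designs, the average of the least squares estimates is Gaussian with mean $\theta$ and variance at most $2/(\gamma T)$. Committing to its sign gives the first claim.

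For the second, put $h=\sqrt{\gamma/(4N)}$. Since $\gamma/N\le1/(2d)$, the hypothesis gives $2h\le\beta$ and $\Lambda\ge\Lambda_0$. Apply Proposition 1 with $\boldsymbol\theta=-h\mathbf 1$ against $\boldsymbol\theta=h\mathbf 1$ and $g_{t,i}=2h$, so that $K_0=K_1$.

Given the old data, the two laws of the new task have Kullback–Leibler divergence $1/2$, and hence total variation at most $1/2$. In each new round, the probabilities of pulling the wrong arm under the two hypotheses therefore sum to at least $1/900$. A wrong pull costs $1/\sqrt N$. □

## 6 CONCLUSIONS

Good Gram matrices make bandit data as useful as fixed-design data for estimating jointly sparse weights. For detecting a shared feature, the same guarantee requires stability at the scale $D^{-1/2}$. We have determined the loss at larger scales, up to a square-root logarithmic factor in an intermediate range.

Our lower bound is a worst-case statement. It uses exponentially large codebooks and a policy that adapts across tasks, and it does not show that standard policies with few arms behave in this way. Deciding whether they do, closing the logarithmic gap, and treating $s\ll\log T$ remain open.

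## A PROOFS OF LEMMA 1 AND THEOREM 1

*Proof of Lemma 1.* Let $\boldsymbol\Xi$ be the matrix with columns $\mathbf X_t^\top\boldsymbol\eta_t$. For a fixed matrix $\mathbf U$, the variable $\exp(\langle\mathbf U,\boldsymbol\Xi\rangle-\frac12\sum_t\mathbf u_t^\top\mathbf V_t\mathbf u_t)$ is the last term of a martingale of mean one. Since $\mathbf V_t\preceq\frac32\mathbf I$,
$$\mathbb Ee^{\langle\mathbf U,\boldsymbol\Xi\rangle}\le e^{3\|\mathbf U\|^2/4}.$$
Average this over $\mathbf U$ with independent $\mathcal N(0,1/3)$ entries on a set $S$ of $s$ rows and zeros elsewhere. This gives $\mathbb Ee^{\|\boldsymbol\Xi_S\|^2/6}\le2^{sT/2}$. There are at most $(ed/s)^s$ such sets, and $D\ge2$. Hence, with probability at least $1-\alpha/6$,
$$\max_{|S|=s}\|\boldsymbol\Xi_S\|^2\le6\big(D+\log(6/\alpha)\big)\le36D=s\lambda^2 .$$

On this event, all rows of $\boldsymbol\Xi$ except the $s$ largest have norm at most $\lambda$. With $\boldsymbol\Delta=\widehat{\mathbf W}-\mathbf W$, it follows that
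$$\langle\boldsymbol\Xi,\boldsymbol\Delta\rangle\le\lambda\sqrt s\|\boldsymbol\Delta\|+\lambda\sum_j\|\boldsymbol\Delta^j\|.$$
Let $J$ be the set of nonzero rows of $\mathbf W$. Comparing the objective at $\widehat{\mathbf W}$ and at $\mathbf W$, and using $\mathbf V_t\succeq\frac12\mathbf I$, we obtain
$$\tfrac14\|\boldsymbol\Delta\|^2\le\langle\boldsymbol\Xi,\boldsymbol\Delta\rangle+\lambda\sum_{j\in J}\|\boldsymbol\Delta^j\|-\lambda\sum_{j\notin J}\|\boldsymbol\Delta^j\|\le3\lambda\sqrt s\|\boldsymbol\Delta\| .$$
Thus $\|\boldsymbol\Delta\|\le12\lambda\sqrt s=72\sqrt D$. □

*Proof of Theorem 1.* Let $\boldsymbol\xi$ be the first row of $\boldsymbol\Xi$. From (1),
$$\mathbf Z=\boldsymbol\theta+\boldsymbol\xi+\boldsymbol\zeta,\qquad\zeta_t=\mathbf e_1^\top(\mathbf I-\mathbf V_t)\boldsymbol\Delta_t.\tag{2}$$
On the event of Lemma 1 we have $\|\boldsymbol\zeta\|\le B:=72\sqrt\Lambda$.

The sum $\sum_t(\xi_t^2-(\mathbf V_t)_{11})$ is the last term of a centered martingale. If $x$ is the first coordinate of the current arm and $\xi$ is the running value of $\xi_t$, the increment is $2\xi x\eta+x^2(\eta^2-1)$. Its conditional variance is $4\xi^2x^2+2x^4$. In each task $\sum x^2\le3/2$, and Doob's inequality gives $\mathbb E\max\xi^2\le6$. The total variance is therefore at most $41T$.

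Also, $\langle\boldsymbol\theta,\boldsymbol\xi\rangle$ is centered with variance at most $\frac32\|\boldsymbol\theta\|^2$. By Chebyshev's inequality, with probability at least $1-\alpha/3$,
$$\Big|\|\boldsymbol\theta+\boldsymbol\xi\|^2-\|\boldsymbol\theta\|^2-T\Big|\le F+C\|\boldsymbol\theta\|,\qquad F:=C\sqrt T+\rho T .$$

Let the test reject when $\|\mathbf Z\|>\sqrt{T+F}+B$. The two events above hold together with probability at least $1-\alpha/2$. On them, the test accepts if $\boldsymbol\theta=\mathbf 0$, and it rejects if
$$\|\boldsymbol\theta\|^2-C\|\boldsymbol\theta\|>2F+4B\sqrt{T+F}+4B^2 .$$
Since $\rho T\le\sqrt{T\Lambda}$ and $F\le CT$, the theorem follows. □

## B PROOFS OF LEMMAS 2 AND 3, PROPOSITION 1 AND THEOREM 2

*Proof of Lemma 2.* Distinct points of $\mathcal A$ have squared distance in $[2\mu^2,4\mu^2]$. Let $\omega_a$ be the posterior weights. Let $R_a$ be the likelihood ratio of $a$ against pure noise, and let $\mathbb E_0$ denote expectation under pure noise. Then
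$$\mathbb E\sum_a\omega_a^2\le\mathbb E\max_a\omega_a=\frac1p\mathbb E_0\max_aR_a\le\frac1p\Big(\sum_a\mathbb E_0R_a^2\Big)^{1/2}=\sqrt{\frac{e^{v\mu^2}}p}\le p^{-1/4}<\frac67 .$$
This proves the first claim.

The minimum mean squared error $\mathrm{mmse}(v)=\mathbb E\|a-\mathbb E[a\mid Y]\|^2$ is half the expected squared distance between two posterior draws. It is therefore at least $\mu^2/7$. The identity $I'(v)=\frac12\mathrm{mmse}(v)$, valid for vector inputs with finite second moment [Guo et al., 2005], gives the second claim.

Finally, if $Y=\sqrt v\,a+\eta$, then
$$\ell_v=-\log\frac1p\sum_{a'\in\mathcal A}\exp\Big(\sqrt v\langle\eta,a'-a\rangle-\frac v2\|a'-a\|^2\Big).$$
This function of $\eta$ is $2\mu\sqrt v$-Lipschitz, and by symmetry its law does not depend on $a$. The Gaussian Poincaré inequality gives $\operatorname{Var}\ell_v\le4v\mu^2\le8\mu^2$. □

*Proof of Lemma 3.* Generate the observations for all $\gamma k$ steps of clock $b$, whether or not the policy uses them. Under $\mathbb Q$ they are independent of the codebook. Let $L_i(\mathbf c)$ be the value of $L^b(\mathbf c)$ after $i$ steps, and let $\tau(\mathbf c)$ be the first $i\in\{0,\dots,\gamma k\}$ with $L_i(\mathbf c)\ge M$. Set $\tau(\mathbf c)=\infty$ if there is none.

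For fixed $\mathbf c$, the process $L_i(\mathbf c)$ is a nonnegative $\mathbb Q$-martingale. For fixed data, its average over $\mathbf c\in\mathcal A^{2k}$ equals one.

*Step 1: the true codeword crosses the threshold with a small overshoot.* Let $\widetilde{\mathbb P}$ be the law under which $\mathbf c$ is uniform and generates the data. Then $\log L_0(\mathbf c)$ and $\log L_{\gamma k}(\mathbf c)$ are each sums of $2k$ independent variables of the form $\ell_v$. By Lemma 2, both have variance at most $16H$. The first has mean $2kI(1)$. The second has mean at least
$$2kI(1)+\delta H/14=2kI(1)+25\sqrt H .$$
Since $\log M-2kI(1)\in[12\sqrt H,13\sqrt H]$, Chebyshev's inequality shows that each of the events $L_0\ge M$ and $L_{\gamma k}<M$ has probability at most $1/9$.

Consider a step that observes a block of true value $a$ with precision $v=\delta/\gamma$. Let $a'$ follow the current posterior of that block under the uniform prior. By Jensen's inequality, the increment of $\log L$ is
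$$-\log\mathbb E_{a'}\exp\Big(\sqrt v\langle\eta,a'-a\rangle-\frac v2\|a'-a\|^2\Big)\le\sqrt v\,\langle\eta,a-\mathbb E_{a'}a'\rangle+2v\mu^2 .$$
Put $u=\gamma/\mu^2\ge1$. Given $\mathbf c$ and the past, the right side is Gaussian with mean $2\delta/u\le1/2$ and variance at most $4\delta/u$. It exceeds one with probability at most $e^{-u/(32\delta)}$. There are $\gamma k=uH$ steps, and
$$uHe^{-u/(32\delta)}\le He^{-1/(32\delta)}\le1/9,$$
because $\delta=350/\sqrt H$ and $H\ge c\Lambda_0$ is large.

Thus, with $\widetilde{\mathbb P}$-probability at least $2/3$, we have $\tau<\infty$ and $L_\tau\le eM$. Changing measure at time $\tau$, for a uniform $\mathbf c$ independent of the data,
$$q:=\mathbb Q(\tau(\mathbf c)<\infty)=\widetilde{\mathbb E}\big[L_\tau^{-1};\,\tau<\infty\big]\ge\frac2{3eM}\ge\frac1{5M}.$$

*Step 2: some codeword crosses under $\mathbb Q$.* Let $\mathbf c,\mathbf c'$ be independent uniform codewords. Apply the maximal inequality for nonnegative martingales to $L_i(\mathbf c')$, starting from time $\tau(\mathbf c)$:
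$$\mathbb Q\big(\tau(\mathbf c)\le\tau(\mathbf c')<\infty\big)\le\frac1M\,\mathbb E_{\mathbb Q}\big[L_{\tau(\mathbf c)}(\mathbf c');\,\tau(\mathbf c)<\infty\big]=\frac qM .$$
The equality follows by averaging over $\mathbf c'$ first. Let $R$ be the number of entries of $\mathcal C_b$ that cross the threshold. Then $\mathbb ER=Mq$ and $\mathbb ER^2\le Mq+2M^2q/M=3Mq$. Hence
$$\mathbb Q(R>0)\ge\frac{(\mathbb ER)^2}{\mathbb ER^2}\ge\frac{Mq}3\ge\frac1{15}.$$

*Step 3: the selected payload.* If $\mathbf c$ has payload $\mathbf a$, then
$$\mathbb E_{\mathbb Q}[L_0(\mathbf c)\mid Y]=f(Y\mid\mathbf a)/f(Y).$$
By the maximal inequality, given $Y$ this codeword crosses with probability at most $f(Y\mid\mathbf a)/(Mf(Y))$. Each of the $M$ entries has payload $\mathbf a$ with probability $p^{-k}$. A union bound gives $p^{-k}f(Y\mid\mathbf a)/f(Y)$, which is the posterior probability of $\mathbf a$. □

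*Proof of Proposition 1.* First draw the codebooks at random. Under $\mathbb Q$, the outcomes of the two searches are independent and identically distributed given $Y$. By Lemma 3 and Jensen's inequality, both succeed with probability at least $1/225$.

By the second part of Lemma 3, the joint law of the two selected payloads, restricted to success, is dominated by that of two conditionally independent posterior draws. For such draws, after averaging over $Y$, the blocks differ independently, each with probability at least $1/7$.

Every task meets $m$ payload blocks. By the Chernoff bound, fewer than $m/14$ of them differ with probability at most $e^{-m/56}$. Otherwise the squared distance in that task is at least $m\mu^2/7$ in Layout I and $m\mu^2/(7T)$ in Layout II. Both quantities equal $H/(7T)$. Assumption C now gives
$$\mathbb Q(G)\ge\frac1{225}-Te^{-m/56}\ge\frac1{450}.$$
Fix codebooks for which $\mathbb Q(G)\ge1/450$.

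Let $\mathcal D$ be the data of Phases 1 and 2, which do not involve $\boldsymbol\theta$. Under $\mathbb P_b$, given that the chosen entry of $\mathcal C_b$ is $\mathbf c$, the density of $\mathcal D$ with respect to $\mathbb Q$ is the final value of $L^b(\mathbf c)$. Indeed, the arms are the same functions of the past under both laws, and the other clock has the same prior.

On $G$, keep only the term of the mixture $\mathbb P_b$ that corresponds to the entry selected by search $b$. Its weight relative to $\mathbb Q$ is $L^b(\mathbf c)/M\ge1$. For that term the true payload is $\widehat{\mathbf a}^b$. Since $\mathbf z_{t,i}^\top(\widehat{\mathbf a}^0_t-\widehat{\mathbf a}^1_t)=g_{t,i}$, the corrected rewards then have law $K_b$. Given $\mathcal D$, corrected and original rewards determine each other. As measures on $(\mathcal D,\tilde y)$ we therefore have
$$\mathbb P_b\ge(\mathbf 1_G\,\mathbb Q)\otimes K_b,\qquad b=0,1 .$$
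The common part of these two lower bounds has mass $\mathbb Q(G)(1-\mathrm{TV}(K_0,K_1))$. □

*Proof of Theorem 2.* For priors supported on the null and on the alternative, the two errors in Definition 1 sum to at least one minus the total variation between the two mixtures.

*Bounded $\Lambda$.* If $\Lambda<\Lambda_0$, it suffices to prove a bound of order $\sqrt T$. Use a fixed orthonormal design and zero nuisance weights. Compare $\boldsymbol\theta=\mathbf 0$ with independent uniform $\theta_t\in\{\pm T^{-1/4}\}$. The $\chi^2$-divergence is $\cosh(T^{-1/2})^T-1\le e^{1/2}-1$, so the total variation is below $1/2$. Hence $\gamma r(\pi)^2\ge\sqrt T$.

Now let $\Lambda\ge\Lambda_0$, and put $\Lambda'=T\beta^2=\rho^2H/112$, so that $c\Lambda\le\Lambda'\le\Lambda$. Let $\nu_0$ be the point mass at zero.

*Constant drift.* Let $\nu_1$ be the point mass at $\beta\mathbf 1$, and take $g_{t,i}=\beta$. Then $K_0=K_1$, and Proposition 1 gives
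$$\gamma r(\pi)^2\ge\Lambda'.\tag{3}$$
This proves the theorem when $\Lambda'>T$.

*Adaptive drift.* Suppose $\Lambda'\le T$, so that $N'\ge\Lambda'$ by Assumption C. We use a discrete form of the innovations representation of a random signal in Gaussian noise [Kailath, 1969]. Let
$$\nu_1=\mathcal N(\mathbf 0,\sigma^2\mathbf I_T),\qquad\sigma^4=\frac{\beta^2}{2\log\Lambda'} .$$
Let $\hat\theta_{t,i}$ be the posterior mean of $\theta_t$ under $K_1$, given the first $i-1$ corrected rewards of task $t$. Let $g_{t,i}$ be its projection onto $[-\beta,\beta]$.

Given the past, $\tilde y_{t,i}$ has law $\mathcal N(g_{t,i}/\sqrt{N'},1)$ under $K_0$. Under $K_1$ it has law $\mathcal N(\hat\theta_{t,i}/\sqrt{N'},1+v_i)$, where $0\le v_i\le\sigma^2/N'$. The divergence of the second law from the first is
$$\frac{v_i-\log(1+v_i)}2+\frac{(\hat\theta_{t,i}-g_{t,i})^2}{2N'}\le\frac{\sigma^4}{4N'^2}+\frac{(|\hat\theta_{t,i}|-\beta)_+^2}{2N'} .$$
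Under $K_1$, the variable $\hat\theta_{t,i}$ is centered Gaussian with variance at most $\sigma^4$. The standard normal density satisfies $\varphi(x+u)\le\varphi(x)e^{-u^2/2}$ for $x,u\ge0$. Consequently,
$$\mathbb E(|\hat\theta_{t,i}|-\beta)_+^2\le\sigma^4e^{-\beta^2/(2\sigma^4)}=\sigma^4/\Lambda' .$$
The chain rule gives
$$\mathrm{KL}(K_1\|K_0)\le T\sigma^4\Big(\frac1{4N'}+\frac1{2\Lambda'}\Big)\le\frac3{8\log\Lambda'} .$$

Keeping the rule $g$ unchanged, condition $\nu_1$ on $\|\boldsymbol\theta\|^2\ge T\sigma^2/2$. By Chebyshev's inequality, this changes $K_1$ by at most $8/T\le8/\Lambda'$ in total variation. For $\Lambda_0$ large enough, Pinsker's inequality then gives $\mathrm{TV}(K_0,K_1)\le1/2$. By Proposition 1 the two errors sum to at least $1/900>\alpha$, and so
$$\gamma r(\pi)^2\ge\frac{T\sigma^2}2=\sqrt{\frac{T\Lambda'}{8\log\Lambda'}}.\tag{4}$$
The right side is at least $c\sqrt T$. Choosing whichever of the policies in (3) and (4) gives the larger bound completes the proof. □
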